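\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bpi}{\bar\pi}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Markov Interacting Importance Samplers:\\ Exact Ergodicity Criteria and the Optimal Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markov interacting importance sampler (MIIS) of Mendes, Scharth and Kohn, which selects its next state from $N$ possibly dependent particles. Their convergence theorem gives sufficient conditions and assumes bounded importance weights. We show that, for any weights and any dependence, MIIS is ergodic or geometrically ergodic exactly when a single-proposal chain built from pairs of particles is. We then determine, up to universal constants, the largest spectral gap attainable by choosing the dependence between particles with a given non-atomic marginal. The formula holds for every target and every $N$, and involves only the distribution of the weights. It follows that geometric ergodicity is attainable if and only if the mean excess function of the weights grows at most linearly, a condition that allows infinite variance. Uniform ergodicity is attainable if and only if the weights are bounded.
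\end{abstract}

\section{Introduction}

This paper gives necessary and sufficient conditions for the convergence of the \emph{Markov interacting importance sampler} (MIIS) of \citet{msk}, and determines how fast the sampler can be made. Each MIIS iteration places the current state among $N$ particles and resamples one of them according to the importance weights. The particles may be dependent. Theorem~5 of \citet{msk} proves ergodicity when the weights are bounded and the pairwise laws of the particles satisfy a positivity condition. It proves uniform ergodicity when that positivity is uniform.

Our first result replaces these hypotheses by exact criteria. To any MIIS we associate a \emph{pair sampler}, which compares the current particle with just one other particle. The spectral gap of MIIS lies between that of the pair sampler and $N-1$ times that gap. Ergodicity and geometric ergodicity are the same for the two chains, so both properties depend only on the bivariate marginals of the proposal. Uniform ergodicity passes from MIIS to the pair sampler. The converse holds for conditionally independent and identically distributed particles, and fails in general.

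Our main result identifies what should replace the bound on the weights. Fix the target $\pi$ and a non-atomic marginal law $q$ for the particles, and let $F(u)$ be the largest target probability of a set with proposal probability $u$. The largest spectral gap over all joint laws of the particles is, up to universal constants, the reciprocal of
\[
\sup_{u_{i+1}\ge Nu_i}\ F(u_1)\{1-F(u_n)\}\sum_{i=1}^n\frac{1}{F(Nu_i)-F(u_i)} .
\]
Consequently, some dependence structure makes MIIS geometrically ergodic if and only if the weight $w=\dd\pi/\dd q$ satisfies $E_q(w\mid w>t)=O(t)$.

The sharpest earlier results concern independent particles, for which MIIS is iterated sampling importance resampling (i-SIR). \citet{alv} show that i-SIR is uniformly ergodic with gap at least $(N-1)/(2C+N-2)$ if $w\le C$, and that it is not geometrically ergodic if $w$ is unbounded. \citet{bdr} find its exact rate, and \citet{lv} study how its asymptotic variance decreases with $N$. Dependent proposals appear in \citet{tjelmeland} and \citet{thin}, among others. For arbitrary dependence, \citet{pz} bound the gap from above by the number of proposals times the gap of a Metropolis--Hastings chain. The upper half of our comparison with the pair sampler is a variant of their inequality, and our contribution there is the lower half. \citet{carigi} obtain a gap for the multiproposal preconditioned Crank--Nicolson (pCN) sampler that is uniform in $N$ for bounded Lipschitz potentials, but their estimate deteriorates with $N$ for unbounded potentials. Our lower bound removes that deterioration from the $L^2$ gap. We know of no earlier determination of the best gap over all dependence structures.

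Several ideas come from elsewhere. Maximizing a gap over a class of chains is the fastest mixing problem of \citet{bdx}. Indexing level sets by their proposal mass is the device behind nested sampling \citep{skilling}, and level set masses also determine the gap of the slice sampler \citep{nrs}. Our lower bound for the optimal gap combines an overlapping cover, in the spirit of \citet{mr}, with the Hardy inequality of \citet{muck} in the discrete form of \citet{miclo}.

Section~\ref{s:miis} defines the samplers, Section~\ref{s:examples} gives examples and Section~\ref{s:theory} states the results. The proofs are in the appendix.

\section{Markov Interacting Importance Samplers}\label{s:miis}

This section fixes the notation and defines the two chains that we compare.

\subsection{Notation and basic definitions}

All spaces are standard Borel. The target $\pi$ is a probability measure on $A$, and $N\ge2$. The state of the chain is $z=(y,k)\in A\times\{1{:}N\}$, and $\bpi$ is the product of $\pi$ and the uniform law on the labels $\{1{:}N\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\bpi)$. A $\bpi$-reversible kernel $K$ has Dirichlet form and spectral gap
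\[
\cE_K(f):=\langle f,f-Kf\rangle,\qquad \Gap(K):=\inf_{\Var_{\bpi}(f)>0}\frac{\cE_K(f)}{\Var_{\bpi}(f)} .
\]
It is \emph{positive} if $\langle f,Kf\rangle\ge0$ for all $f$. Its norm on centred functions is then $1-\Gap(K)$.

\begin{definition}
A kernel $K$ is \emph{irreducible} if, from each point of a set of full $\bpi$-measure, it reaches every set of positive $\bpi$-measure with positive probability. Let $d_t(z):=\sup_D|K^t(z,D)-\bpi(D)|$. The kernel is \emph{ergodic} if $d_t(z)\to0$ for $\bpi$-almost every $z$. It is \emph{geometrically ergodic} if there is $\rho<1$ with $d_t(z)=O(\rho^t)$ for $\bpi$-almost every $z$. It is \emph{uniformly ergodic} if $\sup_z d_t(z)\to0$.
\end{definition}

\subsection{The MIIS algorithm and its pair sampler}

The algorithm has three ingredients. The first is an auxiliary kernel $\eta(\dd\xi|y)$, for which we write $\pi(\dd y)\eta(\dd\xi|y)=\eta(\dd\xi)\pi(\dd y|\xi)$. The second is a kernel $T(y,\dd x;\xi)$ that is reversible for $\pi(\cdot|\xi)$. The third is a joint proposal $\bq(\dd x_{1:N}|\xi)$ whose marginals satisfy $\pi(\cdot|\xi)\ll q_k(\cdot|\xi)$. We fix finite versions of the weights
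\[
w_k(x;\xi):=\frac{\dd\pi(\cdot|\xi)}{\dd q_k(\cdot|\xi)}(x).
\]
The weights of \citet{msk} differ from these by a factor depending only on $\xi$, which does not affect the algorithm. We abbreviate $w_i(X_i;\xi)$ to $w_i$.

\begin{algorithm}[MIIS, with kernel $P$]\label{alg:miis}
Given $(y,k)$,
\begin{enumerate}
\item draw $\xi\sim\eta(\cdot|y)$ and $X_k\sim T(y,\cdot;\xi)$;
\item draw the other particles from $\bq(\cdot|\xi)$ conditioned on $X_k$;
\item select $k'\in\{1{:}N\}$ with probability proportional to $w_{k'}$;
\item draw $y'\sim T(X_{k'},\cdot;\xi)$ and return $(y',k')$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Pair sampler, with kernel $B$]
Follow Algorithm~\ref{alg:miis}, except in step~3. There, draw $L$ uniformly from $\{1{:}N\}\setminus\{k\}$ and select $k'\in\{k,L\}$ with probability proportional to $w_{k'}$.
\end{algorithm}

In both algorithms we set $k'=k$ if all the competing weights vanish. The pair sampler uses the acceptance rule of \citet{barker}. It needs only $X_k$ and $X_L$, so it depends on $\bq$ only through the bivariate marginals.

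\subsection{Designs and the concentration curve}\label{ss:designs}

We use the following setting to isolate the effect of dependence.

\begin{assumption}\label{a:design}
There is no auxiliary variable, $T$ is the identity kernel, and all $N$ marginals of $\bq$ equal a non-atomic probability measure $q$ with $\pi\ll q$.
\end{assumption}

We call any such $\bq$ a \emph{design}. Put $w:=\dd\pi/\dd q$, taking a bounded version if one exists, and $b:=q(w>0)$. Let $v(u):=\inf\{t\ge0:q(w>t)\le u\}$ be the decreasing rearrangement of $w$. Since $q$ is non-atomic, there is a \emph{rank} function $r:A\to(0,1)$ that is uniformly distributed under $q$ and satisfies $w=v\circ r$, $q$-almost everywhere \citep{ryff}. Define
\[
F(u):=\pi(r\le u)=\int_0^{\min(u,1)}v(s)\,\dd s,\qquad \Delta(u):=F(Nu)-F(u).
\]
The concentration curve $F$ is continuous and concave. It increases strictly on $[0,b]$ and equals one thereafter, so $\Delta>0$ on $(0,b)$.

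\begin{definition}
A finite sequence $0<u_1<\dots<u_n<b$ is \emph{separated} if $u_{i+1}\ge Nu_i$ for all $i<n$. Taking the supremum over separated sequences of all lengths $n\ge1$, set
\begin{equation}\label{eq:H}
H_N:=\sup\ F(u_1)\{1-F(u_n)\}\sum_{i=1}^n\frac1{\Delta(u_i)} .
\end{equation}
\end{definition}

Taking $n=1$ and $u_1\uparrow b$ shows that $H_N\in[1,\infty]$.

\section{Examples}\label{s:examples}

This section describes three families of samplers. In each of them $T$ is the identity kernel. The third is the construction that attains the optimal gap.

\subsection{Simple and antithetic importance sampling}\label{ss:anti}

The independent design is $\bq=q^{\otimes N}$. For the antithetic design, let $N$ be even and let $q$ have a continuous, strictly increasing distribution function $Q$ on an open interval $A$. The particles form $N/2$ independent pairs $(x,x')$, where $x\sim q$ and $x':=Q^{-1}(1-Q(x))$.

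\subsection{Conditionally independent particles}\label{ss:ciid}

We call the particles \emph{conditionally i.i.d.} if $\bq(\cdot|\xi)=q(\cdot|\xi)^{\otimes N}$, with a common weight function $w(\cdot\,;\xi)$. The component $y$ is then a Markov chain on its own, with kernel $P_Y$. Let $M$ be the Metropolis--Hastings kernel that draws $\xi\sim\eta(\cdot|y)$, proposes $x\sim q(\cdot|\xi)$, and accepts with probability $\min\{1,w(x;\xi)/w(y;\xi)\}$.

In the random walk importance sampler, $\eta$ and $q$ both add an increment with symmetric density $\phi$. Then $M$ is random walk Metropolis with increment density $\phi*\phi$. In the multiproposal pCN sampler, $\pi\propto e^{-\Phi}q_0$ for a centred Gaussian measure $q_0$. Both $\eta$ and $q$ send $y$ to $\varrho y+(1-\varrho^2)^{1/2}\zeta$ with $\zeta\sim q_0$, and $M$ is the ordinary pCN sampler with parameter $\varrho^2$.

\subsection{The layered design}\label{ss:layered}

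Suppose that Assumption~\ref{a:design} holds. Put $a_0:=b/N$. Given $a_j$, choose $a_{j+1}\in(a_j/N,a_j)$ such that
\begin{equation}\label{eq:layers}
F(Na_{j+1})-F(a_j)=\tfrac13\min\{\Delta(a_j),\Delta(a_{j+1})\}.
\end{equation}
Define the sets
\[
I_j:=\{a_j<r\le Na_j\},\qquad J_j:=\{a_j/N<r\le a_j\}.
\]
Equation~\eqref{eq:layers} says that the layers $I_j$ and $I_{j+1}$ share one third of the target mass of the lighter one.

Let $\bq_j$ be the law of the following particle system. Draw one \emph{leader} from $q(\cdot|J_j)$ and $N-1$ \emph{followers} from $q(\cdot|I_j)$, all independently, and arrange them in uniformly random order. The layered design is
\begin{equation}\label{eq:design}
\bq:=\frac N7\sum_{j\ge0}a_j\bq_j+\int\lambda(x)\,\delta_x^{\otimes N}\,q(\dd x),\qquad
\lambda:=1-\frac17\sum_{j\ge0}\Big(\frac N{N-1}1_{J_j}+1_{I_j}\Big).
\end{equation}
Lemma~\ref{l:layers} shows that the $a_j$ exist and that \eqref{eq:design} is a design. The leader is at least as heavy as every follower. It links the followers to each other when their own weights are too uneven to do so.

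\section{Theory}\label{s:theory}

This section states the convergence criteria, then the optimal gap, and then the consequences for the examples.

\subsection{Convergence of the marginal MIIS chain}

The first theorem places no further conditions on $\eta$, $T$ or $\bq$.

\begin{theorem}\label{t:pair}
Let $N\ge2$.
\begin{itemize}
\item[(i)] $P$ is ergodic if and only if $B$ is irreducible.
\item[(ii)] The spectral gaps satisfy
\[
\Gap(B)\le\Gap(P)\le(N-1)\Gap(B).
\]
Moreover, $P$ is geometrically ergodic if and only if $B$ is, that is, if and only if $B$ is irreducible and $\Gap(B)>0$.
\item[(iii)] If $P$ is uniformly ergodic, then so is $B$. The converse holds for conditionally i.i.d.\ particles. It fails in general, even for three exchangeable particles with bounded weights.
\end{itemize}
\end{theorem}

When the conditions in (ii) hold, the stationary chain satisfies a central limit theorem for every $f\in L^2(\pi)$, with asymptotic variance at most $2\Var_\pi(f)/\Gap(B)$ \citep{kv}.

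\begin{remark}
Part~(i) removes the weight bound from the ergodicity statement of \citet{msk}. Their Assumption~1(ii) links any two labels $l,k$ through a label $j$ by positive functions $h_{l,j}$ and $h_{j,k}$. Replace the probability of selecting $j$ by their unnormalized weight. The calculation in their Lemma~1 shows that the transition from $(y,l)$ to label $j$ then dominates a positive multiple of $h_{l,j}(y,y')\pi(\dd y')$. The replacement does not change null sets, so $P$ and $B$ are irreducible.

Their theorem is stated for every starting point, and its proof appeals to absolute continuity of $P(z,\cdot)$. In our generality an exceptional null set is unavoidable, because $T$ can be altered on such a set. However, an ergodic chain converges from every absolutely continuous initial law, by dominated convergence. It therefore converges from every $z$ for which the $\bpi$-singular mass of $P^t(z,\cdot)$ tends to zero.
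\end{remark}

\subsection{The optimal spectral gap}

The next theorem is our main result. We write $P_{\bq}$ for the MIIS kernel of the design $\bq$, and set $1/\infty=0$.

\begin{theorem}\label{t:opt}
Suppose that Assumption~\ref{a:design} holds, and fix $\pi$, $q$ and $N\ge2$.
\begin{itemize}
\item[(i)] With the supremum taken over all designs,
\[
\frac1{13125\,H_N}\le\sup_{\bq}\Gap(P_{\bq})\le\frac9{H_N}.
\]
The layered design is ergodic and satisfies the lower bound.
\item[(ii)] A geometrically ergodic design exists if and only if there is $C<\infty$ such that
\begin{equation}\label{eq:excess}
\int_{\{w>t\}}w\,\dd q\le C\,t\,q(w>t)\qquad\text{for all sufficiently large }t .
\end{equation}
\item[(iii)] A uniformly ergodic design exists if and only if $w$ is bounded.
\end{itemize}
\end{theorem}

The constants do not depend on $\pi$, $q$, $N$ or the dimension, and we have not optimized them. Condition~\eqref{eq:excess} does not involve $N$. By Karamata's theorem it holds whenever $q(w>t)$ is regularly varying with index less than $-1$.

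The layered design requires sampling from $q$ between level sets of $w$. It is therefore a benchmark for what dependence can achieve, and it is a practical algorithm only when those sets are tractable. The upper bound covers every design. These include the multiproposal pCN sampler, which becomes a design with $q=q_0$ once $\xi$ is integrated out.

\subsection{Convergence results for the examples in Section~\ref{s:examples}}

\subsubsection*{Importance sampling with antithetic variables}

\begin{corollary}\label{c:anti}
The antithetic design is ergodic if and only if $N\ge4$. For $N\ge4$, geometric ergodicity, uniform ergodicity and boundedness of $w$ are equivalent.
\end{corollary}

Corollary~2 of \citet{msk} requires $N\ge6$ and bounded weights.

\subsubsection*{Conditionally independent particles}

\begin{corollary}\label{c:ciid}
In the setting of Section~\ref{ss:ciid}, for every $N\ge2$,
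\[
\tfrac12\Gap(M)\le\Gap(P_Y)\le(N-1)\Gap(M),
\]
and $\Gap(P_Y)$ is at least its value at $N=2$. If $M$ is geometrically ergodic, then so is $P_Y$.
\end{corollary}

The random walk importance sampler thus inherits the known criteria for geometric ergodicity of random walk Metropolis on $\mathbb R^d$, such as those of \citet{jh}. For the multiproposal pCN sampler with any potential, a gap for one value of $N$ implies a gap that is uniform in $N$. This applies to the unbounded potentials of \citet{carigi}.

\subsubsection*{The layered design}

\begin{corollary}\label{c:exp}
Let $\pi$ and $q$ be exponential laws with rates $\alpha\in(0,1)$ and $1$. Up to universal constants, the largest spectral gap over all designs is $\min\{1,(\alpha\log N)^2\}$.
\end{corollary}

Here the weights are unbounded, with infinite variance when $\alpha\le1/2$. The independent and antithetic designs have zero gap for every $N$. The layered design draws from truncated exponential laws and is geometrically ergodic already for $N=2$.

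Dependence does not always help. Suppose that $w=C\ge1$ on a set of target mass $1/2$ and that $w$ is constant elsewhere. The single point $u_1=1/(2C)$ gives $H_N\ge C/\{2(N-1)\}$, so every design has gap at most $18(N-1)/C$. The bound of \citet{alv} is therefore of the best order that can be stated in terms of $C$ and $N$ alone, even for dependent particles.

\appendix
\section{Proofs}

We use three standard facts about a kernel $K$ with invariant law $\bpi$. The \emph{overlap} of two measures is the total mass of their minimum.
\begin{itemize}
\item[(F1)] If $K$ is $\bpi$-irreducible and aperiodic, then it is ergodic \citep[Theorem~1]{tierney}.
\item[(F2)] A reversible ergodic $K$ is geometrically ergodic if and only if its norm on centred functions in $L^2(\bpi)$ is less than one \citep{rr,rt}.
\item[(F3)] $K$ is uniformly ergodic if and only if, for some $m$, the overlap of $K^m(z,\cdot)$ and $K^m(z',\cdot)$ is bounded away from zero over all $z,z'$. This is Dobrushin's criterion.
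\end{itemize}

\subsection{Convergence of MIIS}

For weights $w_i\ge0$, real numbers $f_i$ and $S\subseteq\{1{:}N\}$, define
\begin{equation}\label{eq:V}
V(S):=\min_c\sum_{i\in S}w_i(f_i-c)^2
=\sum_{i\in S}w_if_i^2-\frac{(\sum_{i\in S}w_if_i)^2}{\sum_{i\in S}w_i}
=\frac{\sum_{\{i,j\}\subseteq S}w_iw_j(f_i-f_j)^2}{\sum_{i\in S}w_i},
\end{equation}
with $0/0=0$. Let $\E$ denote expectation when $\xi\sim\eta$ and $X_{1:N}\sim\bq(\cdot|\xi)$. For $f\in L^2(\bpi)$ we take $f_i:=\int T(X_i,\dd y;\xi)f(y,i)$ when $w_i>0$, and $f_i:=0$ otherwise.

\begin{lemma}\label{l:forms}
The kernels $P$ and $B$ are $\bpi$-reversible and positive, and
\begin{equation}\label{eq:forms}
\cE_P(f)=\mathcal R(f)+\frac1N\E V(\{1{:}N\}),\qquad
\cE_B(f)=\mathcal R(f)+\frac1{N(N-1)}\sum_{i<j}\E V(\{i,j\}).
\end{equation}
Here $\mathcal R(f)\ge0$, with equality when $T$ is the identity. Furthermore, $\cE_B\le\cE_P\le(N-1)\cE_B$.
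\end{lemma}

\begin{proof}
Start from $(y,k)\sim\bpi$. By reversibility of $T$ and the definition of $w_k$, the law of $(k,\xi,X_{1:N},y)$ is
\begin{equation}\label{eq:joint}
N^{-1}\eta(\dd\xi)\,\bq(\dd x_{1:N}|\xi)\,w_k(x_k;\xi)\,T(x_k,\dd y;\xi).
\end{equation}
This is the extended target of \citet{msk}. Averaging over steps 3 and 4 gives
\begin{align*}
\langle f,Pg\rangle&=\frac1N\E\frac{(\sum_iw_if_i)(\sum_iw_ig_i)}{\sum_iw_i},\\
\langle f,Bg\rangle&=\frac1{N(N-1)}\sum_{i<j}\E\frac{(w_if_i+w_jf_j)(w_ig_i+w_jg_j)}{w_i+w_j}.
\end{align*}
Both expressions are symmetric in $f$ and $g$, and nonnegative when $f=g$. Put $\mathcal R(f):=\|f\|^2-N^{-1}\E\sum_iw_if_i^2$. By \eqref{eq:joint} and Jensen's inequality it is nonnegative, and it vanishes when $T$ is the identity. The second expression in \eqref{eq:V} now gives \eqref{eq:forms}.

Let $c$ attain the minimum that defines $V(\{1{:}N\})$. Each index belongs to $N-1$ pairs, so
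\[
(N-1)V(\{1{:}N\})=\sum_{i<j}\big\{w_i(f_i-c)^2+w_j(f_j-c)^2\big\}\ge\sum_{i<j}V(\{i,j\}).
\]
The third expression in \eqref{eq:V} gives $V(\{1{:}N\})\le\sum_{i<j}V(\{i,j\})$. Substitute these two inequalities into \eqref{eq:forms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pair}]
Part~(i). By \eqref{eq:joint}, for $\bpi$-almost every $z=(y,k)$ the weight $w_k$ is almost surely positive. When $w_k>0$, both algorithms select an index $i$ with positive probability exactly when $w_i>0$. Hence $P(z,\cdot)$ and $B(z,\cdot)$ have the same null sets for almost every $z$.

Every set $D_0$ of full measure contains a $P$-absorbing set of full measure, namely $\bigcap_nD_n$ with $D_{n+1}:=\{z\in D_n:P(z,D_n)=1\}$. It follows that $P^t(z,\cdot)$ and $B^t(z,\cdot)$ have the same null sets for all $t$ and almost every $z$. Thus $P$ is irreducible if and only if $B$ is.

Ergodicity implies irreducibility. Conversely, let $P$ be irreducible, and restrict it to an absorbing set of full measure on which it is $\bpi$-irreducible. Positivity gives $\langle1_D,P1_D\rangle\ge\bpi(D)^2$ for every $D$. If the period exceeded one, a cyclic class would violate this inequality. So $P$ is aperiodic and (F1) applies. The same argument applies to $B$.

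Part~(ii). The inequalities follow from Lemma~\ref{l:forms}. The equivalences follow from them, part~(i), positivity and (F2).

Part~(iii). Condition on $\xi$ and the particles. MIIS selects $i\ne k$ with probability at most $w_i/(w_k+w_i)$, which is $N-1$ times the probability under the pair sampler. MIIS selects $k$ with probability no larger than under the pair sampler. Hence $P(z,\cdot)\le(N-1)B(z,\cdot)$ for every $z$, and (F3) gives the first claim.

Now let the particles be conditionally i.i.d.\ and let $B$ be uniformly ergodic. Draw $L$ in both algorithms, and put
\[
p:=q\big(\{x:w(x;\xi)\le w_L\}\,\big|\,\xi\big).
\]
Then $\Pr(p<\delta)\le\delta$ from every starting point. Let $B_\delta$ be the sub-Markov kernel obtained from $B$ by keeping only the event $\{p\ge\delta\}$.

Given $(\xi,X_k,L,X_L)$, with probability $p^{N-2}$ none of the other $N-2$ weights exceeds $w_L$. On that event $\sum_iw_i\le N(w_k+w_L)$. So MIIS selects each of $k$ and $L$ with at least $1/N$ times the probability that the pair sampler does, and therefore
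\[
P\ge N^{-1}\delta^{N-2}B_\delta .
\]
Choose $m$ such that any two rows of $B^m$ have overlap at least $1/2$, and take $\delta=1/(8m)$. Each row of the nonnegative kernel $B^m-B_\delta^m$ has mass at most $m\delta=1/8$. Any two rows of $B_\delta^m$ thus have overlap at least $1/4$, and $P$ is uniformly ergodic by (F3).

For the counterexample take $A=\{0,1,2,\dots\}$, $\xi\in\{2,3,\dots\}$, $N=3$ and $T$ the identity. Let the joint mass of $(y,\xi)$ be proportional to $1/n!$ at $(n-1,n)$, and to $1/(n+1)!$ at each of $(n,n)$ and $(0,n)$. Given $\xi=n$, let the particles be a uniformly random ordering of $n-1,n,0$. Their weights are in the ratio $n+1:1:1$ and are at most~3. From $y\ge2$, the variable $\xi$ equals $y$ or $y+1$ with equal probability.

The pair sampler goes to $0$ with probability at least $\frac12\cdot\frac12\cdot\frac12$ from $y\ge2$, with probability $\frac12\cdot\frac14$ from $y=1$, and with probability at least $\frac14$ from $y=0$. It is irreducible and aperiodic on a countable space, and it enters the finite set $\{0\}\times\{1{:}3\}$ in one step with probability at least $1/8$. Hence it is uniformly ergodic.

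From $y\ge2$, MIIS goes to $0$ with probability at most $1/(y+3)$, and otherwise it changes $y$ by at most one. For fixed $t$, the probability that it lies in $[y-t,\infty)$ after $t$ steps therefore tends to one as $y\to\infty$. So $P$ is not uniformly ergodic.
\end{proof}

\subsection{The optimal spectral gap}

Assumption~\ref{a:design} holds throughout this subsection, so $\cE_P(f)=N^{-1}\E V(\{1{:}N\})$. We prove four lemmas before turning to Theorem~\ref{t:opt}.

\begin{lemma}\label{l:upper}
Every design satisfies $\Gap(P_{\bq})\le9/H_N$.
\end{lemma}

\begin{proof}
Fix a separated sequence $u_1,\dots,u_n$. Put
\[
c_i:=1/\Delta(u_i),\qquad S:=\sum_ic_i,\qquad g(u):=\sum_ic_i1\{u\le u_i\},\qquad f(y,k):=g(r(y)).
\]
The function $f$ equals $S$ on $\{r\le u_1\}$ and zero on $\{r>u_n\}$, so
\begin{equation}\label{eq:varlow}
\Var_{\bpi}(f)\ge F(u_1)\{1-F(u_n)\}S^2 .
\end{equation}

Let $R_j:=r(X_j)$ and $R_*:=\min_jR_j$. Define a measure on $\{(s,t):0<s<t<1\}$ by
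\[
\sigma(\cdot):=\frac1N\sum_{j=1}^N\Pr\big((R_*,R_j)\in\cdot\,,\ R_j>R_*\big).
\]
Each $R_j$ is uniform, so the second marginal of $\sigma$ has density at most one. At most $N-1$ indices have $R_j>R_*$, and $\Pr(R_*\le u)\le Nu$. Hence
\begin{equation}\label{eq:sigma}
\sigma(s\le u)\le(N-1)u .
\end{equation}
Taking $c=g(R_*)$ in \eqref{eq:V} gives
\[
\cE_P(f)\le\int v(t)\{g(s)-g(t)\}^2\,\dd\sigma,\qquad g(s)-g(t)=\sum_{i:\,s\le u_i<t}c_i .
\]
Write the last sum as $G_1+G_2$, where $G_1$ is its term of largest index and $G_2$ is the rest. Both are zero if the sum is empty.

On the set $\{s\le u_i<t\}$, the $t$-marginal of $\sigma$ has density at most one and mass at most $(N-1)u_i$. Since $v$ is nonincreasing, its integral against this marginal is at most $F(Nu_i)-F(u_i)$. Therefore
\[
\int v(t)\,G_1^2\,\dd\sigma\le\sum_ic_i^2\Delta(u_i)=S .
\]

If the index $l$ occurs in $G_2$, then $t>u_{l+1}\ge Nu_l$. This implies $\Delta(u_l)\ge(N-1)u_lv(t)$, that is, $v(t)c_l\le1/\{(N-1)u_l\}$. Separation also gives $\sum_{l\ge i}1/u_l\le2/u_i$. Expanding the square,
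\[
v(t)\,G_2^2\le2\sum_{i:\,s\le u_i}c_i\sum_{l\ge i}\frac1{(N-1)u_l}\le4\sum_ic_i\frac{1\{s\le u_i\}}{(N-1)u_i}.
\]
By \eqref{eq:sigma}, the integral of the right side is at most $4S$. Minkowski's inequality now yields $\cE_P(f)\le(\sqrt S+2\sqrt S)^2=9S$. Divide by \eqref{eq:varlow} and optimize over the sequence.
\end{proof}

\begin{lemma}\label{l:layers}
There is a sequence satisfying \eqref{eq:layers}, and any such sequence has $Na_{j+2}<a_j$. The layers $I_j$ cover $\{r\le b\}$, the function $\lambda$ is at least $1/7$, and \eqref{eq:design} is an exchangeable design.
\end{lemma}

\begin{proof}
The function $a\mapsto F(Na)-F(a_j)-\frac13\min\{\Delta(a_j),\Delta(a)\}$ is continuous. It is negative at $a_j/N$ and positive at $a_j$, so $a_{j+1}$ exists. Applying \eqref{eq:layers} at $j+1$ and at $j$,
\[
F(Na_{j+2})\le F(a_{j+1})+\tfrac13\Delta(a_{j+1})<F(Na_{j+1})-\tfrac13\Delta(a_{j+1})\le F(a_j).
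\]
Thus $Na_{j+2}<a_j$, and in particular $a_j\to0$. Since $Na_0=b$ and $Na_{j+1}>a_j$, the layers cover $\{r\le b\}$.

The inequality $Na_{j+2}<a_j$ also shows that each point lies in at most two of the $I_j$ and at most two of the $J_j$. Hence $\lambda\ge1-(4+2)/7$. Finally, $q(J_j)=a_j(N-1)/N$ and $q(I_j)=(N-1)a_j$, so each marginal of $Na_j\bq_j$ has $q$-density $\frac N{N-1}1_{J_j}+1_{I_j}$. Each marginal of \eqref{eq:design} is therefore $q$. Every term in \eqref{eq:design} is exchangeable.
\end{proof}

Put $m_j:=\pi(I_j)=\Delta(a_j)$. For $f\in L^2(\pi)$, let $\mu_j$ be the mean of $f$ under $\pi(\cdot|I_j)$, and let $e_j(f):=\int_{I_j}(f-\mu_j)^2\dd\pi$.

\begin{lemma}\label{l:one}
Let $f\in L^2(\pi)$ and $f_i=f(X_i)$. Then $E_{\bq_j}V(\{1{:}N\})\ge e_j(f)/(3a_j)$.
\end{lemma}

\begin{proof}
Give the leader the index $0$ and the followers the indices $1,\dots,N-1$. Put $\theta:=v(a_j)>0$, so that $w_0\ge\theta\ge w_i$ almost surely for $i\ge1$. By the first expression in \eqref{eq:V}, lowering $w_0$ to $\theta$ cannot increase $V$. With all sums taken over followers, the third expression then gives
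\[
V\ge\frac{\theta\sum_iw_i(f_i-f_0)^2+\sum_{i<l}w_iw_l(f_i-f_l)^2}{\theta+\sum_iw_i}.
\]
A follower has mean weight $\bar w:=m_j/\{(N-1)a_j\}$. Let $\tau:=e_j(f)/m_j$, the variance of $f$ under $\pi(\cdot|I_j)$. By independence,
\[
E\{w_i(f_i-f_0)^2\}\ge\bar w\tau,\qquad E\{w_iw_l(f_i-f_l)^2\}=2\bar w^2\tau .
\]
Condition on the two particles in any one term of the numerator. The denominator then has conditional mean at most $3\theta+(N-2)\bar w$. Applying Jensen's inequality to each term,
\[
E_{\bq_j}V\ge\frac{(N-1)\theta\bar w\tau+(N-1)(N-2)\bar w^2\tau}{3\theta+(N-2)\bar w}\ge\frac{(N-1)\bar w\tau}3=\frac{e_j(f)}{3a_j}.\qedhere
\]
\end{proof}

The next lemma uses the discrete Hardy inequality \citep{miclo}. For $p_l\ge0$, $o_l>0$ and real $d_l$, indexed by a finite or infinite range $l=1,2,\dots$,
\begin{equation}\label{eq:hardy}
\sum_lp_l(d_1+\dots+d_l)^2\le4\sup_n\Big\{\Big(\sum_{l\ge n}p_l\Big)\Big(\sum_{l\le n}\frac1{o_l}\Big)\Big\}\sum_lo_ld_l^2 .
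\end{equation}

\begin{lemma}\label{l:poincare}
If $H_N<\infty$, then $\Var_\pi(f)\le625\,H_N\sum_je_j(f)$ for every $f\in L^2(\pi)$.
\end{lemma}

\begin{proof}
Write $e_j=e_j(f)$ and $e:=\sum_je_j$, and put $a_{-1}:=b$. The cells $\{a_j<r\le a_{j-1}\}\subseteq I_j$, $j\ge0$, partition $\{r\le b\}$. Let $h$ equal $\mu_j$ on the $j$th cell. Then $\|f-h\|^2\le e$.

By \eqref{eq:layers}, $o_j:=\pi(I_j\cap I_{j+1})=\frac13\min(m_j,m_{j+1})$. Integrate the inequality $(\mu_j-\mu_{j+1})^2\le2(f-\mu_j)^2+2(f-\mu_{j+1})^2$ over $I_j\cap I_{j+1}$ and sum over $j$. This gives
\begin{equation}\label{eq:steps}
\sum_jo_j(\mu_j-\mu_{j+1})^2\le4e .
\end{equation}

We claim that, for $0\le i\le j$,
\begin{equation}\label{eq:theta}
\{1-F(a_i)\}F(a_j)\sum_{l=i}^j\frac1{o_l}\le18H_N .
\end{equation}
Since $1/o_l\le3/m_l+3/m_{l+1}$, the sum is at most $6\sum_{l=i}^j1/m_l+3/m_{j+1}$. By Lemma~\ref{l:layers}, the points $a_l$ with $i\le l\le j$ and $l$ of a given parity form a separated sequence in $[a_j,a_i]$. The first term therefore contributes at most $12H_N$ to the left side of \eqref{eq:theta}. For the second term, $F(a_j)\le F(a_{j+1})+m_{j+1}$, so
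\[
\frac{\{1-F(a_i)\}F(a_j)}{m_{j+1}}\le\frac{\{1-F(a_{j+1})\}F(a_{j+1})}{\Delta(a_{j+1})}+1\le2H_N .
\]
It contributes at most $6H_N$, which proves \eqref{eq:theta}.

Let $j_*$ be the first index with $F(a_{j_*})\le1/2$. Then $1-F(a_{j_*})\ge1/2$ and $F(a_{j_*-1})>1/2$. So \eqref{eq:theta} implies
\[
F(a_j)\sum_{l=j_*}^j\frac1{o_l}\le36H_N\quad(j\ge j_*),\qquad
\{1-F(a_i)\}\sum_{l=i}^{j_*-1}\frac1{o_l}\le36H_N\quad(0\le i<j_*).
\]
The cells with index greater than $j$ have total mass $F(a_j)$, and those with index at most $i$ have total mass $1-F(a_i)$. Apply \eqref{eq:hardy} to the increments of $(\mu_j)$ on each side of $j_*$. With \eqref{eq:steps}, this gives $\|h-\mu_{j_*}\|^2\le4\cdot36H_N\cdot4e=576H_Ne$. Since $H_N\ge1$,
\[
\Var_\pi(f)^{1/2}\le\|f-h\|+\|h-\mu_{j_*}\|\le25(H_Ne)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
Part~(i). The upper bound is Lemma~\ref{l:upper}. For the lower bound we may assume $H_N<\infty$. For the layered design write $\cE_P=\cE'+\cE''$, corresponding to the two terms of \eqref{eq:design}. Given $f\in L^2(\bpi)$, let $\bar f(y):=N^{-1}\sum_kf(y,k)$.

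The form $\cE'$ is convex and invariant under permutations of the labels, so $\cE'(f)\ge\cE'(\bar f)$. Lemmas~\ref{l:one} and~\ref{l:poincare} give
\[
\cE'(\bar f)\ge\frac17\sum_ja_j\frac{e_j(\bar f)}{3a_j}\ge\frac{\Var_\pi(\bar f)}{21\cdot625\,H_N}.
\]
In the second term of \eqref{eq:design} all the particles coincide, so
\[
\cE''(f)=\int\lambda(x)\,\frac1N\sum_k\{f(x,k)-\bar f(x)\}^2\,\pi(\dd x)\ge\tfrac17\|f-\bar f\|^2 .
\]
The lower bound follows because $\Var_{\bpi}(f)=\Var_\pi(\bar f)+\|f-\bar f\|^2$.

We next check ergodicity, whether or not $H_N$ is finite. From almost every point of $I_j$, the pair sampler has positive probability of being a follower in $\bq_j$ and moving to the leader. From there it can act as the leader in $\bq_j$ and move to a follower, whose law is equivalent to $\pi(\cdot|I_j)$. The second term of \eqref{eq:design} permits any change of label. Consecutive layers meet in sets of positive mass, and the layers cover a set of full mass. Thus $B$ is irreducible, and Theorem~\ref{t:pair}(i) applies.

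Part~(ii). By part~(i), positivity and (F2), a geometrically ergodic design exists if and only if $H_N<\infty$. We show that this condition and \eqref{eq:excess} are each equivalent to the existence of $C'<\infty$ with
\begin{equation}\label{eq:rev}
F(u)\le C'\,u\,v(u)\qquad\text{for all sufficiently small }u>0 .
\end{equation}

If $w$ is bounded, both \eqref{eq:excess} and \eqref{eq:rev} hold, so suppose that it is unbounded. Given \eqref{eq:rev} and a large $t$, take $u=q(w>t)$. Then $v(u)\le t$ and $F(u)=\int_{\{w>t\}}w\,\dd q$, which gives \eqref{eq:excess}. Given \eqref{eq:excess} and a small $u$, take $t=v(u)$. Then $q(w>t)\le u$ and
\[
F(u)=\int_{\{w>t\}}w\,\dd q+t\{u-q(w>t)\}\le\max(C,1)\,u\,v(u).
\]

If $H_N<\infty$, the case $n=1$ of \eqref{eq:H} gives $F(u)\{1-F(u)\}\le H_N\Delta(u)\le H_N(N-1)uv(u)$, and \eqref{eq:rev} follows. Conversely, \eqref{eq:rev} gives $\Delta(u)\ge uv(2u)\ge F(u)/(2C')$ for small $u$. By continuity and positivity of $\Delta$, there is then $\delta>0$ with $\Delta\ge\delta F$ on $(0,b/N]$.

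In a separated sequence, $u_i<b/N$ for $i<n$, so $F(u_{i+1})\ge(1+\delta)F(u_i)$. The terms of \eqref{eq:H} with $u_i\le b/N$ therefore contribute at most $\delta^{-1}\sum_{i\ge0}(1+\delta)^{-i}$. If $u_n>b/N$, then $\Delta(u_n)=1-F(u_n)$ and the last term contributes at most one. Hence
\begin{equation}\label{eq:Hdelta}
H_N\le1+(1+\delta)/\delta^2<\infty .
\end{equation}

Part~(iii). Let $w\le C$ and take the independent design. For $l\ne k$ and every $y$,
\begin{equation}\label{eq:minor}
P(y,k;\dd x\times\{l\})\ge\frac{w(x)\,q(\dd x)}{NC}=\frac{\pi(\dd x)}{NC}.
\end{equation}
So the chain is irreducible, and hence ergodic. For large $m$, each of the $N$ laws $(\pi\otimes\delta_l)P^m$ is then within $1/4$ of $\bpi$ in total variation. By \eqref{eq:minor}, any two rows of $P^{m+1}$ have overlap at least $1/(2NC)$, and (F3) gives uniform ergodicity.

Now let $w$ be unbounded and take any design. Fix $t\ge1$ and put $\epsilon:=1/(4Nt)$. From a point $y$ with $w(y)>0$, the probability of selecting a particle of weight less than $\epsilon w(y)$ is at most $(N-1)\epsilon$. After $t$ steps the chain therefore lies in $\{w\ge\epsilon^tw(y)\}$ with probability at least $3/4$. The target mass of this set tends to zero as $w(y)\to\infty$. Thus $\sup_zd_t(z)\ge3/4$ for every $t$.
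\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Corollary~\ref{c:anti}]
For $N=2$ the chain never leaves $\{y,y'\}$, so it is not ergodic. For $N\ge4$, a particle whose label $l$ lies outside the pair of $k$ is an independent draw from $q$. Two moves to such particles reach every label, so $B$ is irreducible and $P$ is ergodic. If $w\le C$, then \eqref{eq:minor} holds for these $l$, and the argument following it gives uniform ergodicity, and hence geometric ergodicity.

If $w$ is unbounded, let $D_t:=\{x:w(x)+w(x')>t\}$. Then $\pi(D_t)$ is positive and tends to zero. To leave $D_t$ the chain must select one of the $N-2$ particles in the other pairs, each of which has mean weight one. This has probability at most $(N-2)/t$. The test function $1_{D_t}$ gives $\Gap(P)\le(N-2)/[t\{1-\pi(D_t)\}]$, so $\Gap(P)=0$. By (F2) the chain is not geometrically ergodic.
\end{proof}

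\begin{proof}[Proof of Corollary~\ref{c:ciid}]
Let $f$ depend on $y$ only. By \eqref{eq:forms} and the definition of $M$,
\[
\cE_B(f)=\tfrac12\E\Big\{\frac{w_1w_2}{w_1+w_2}(f_1-f_2)^2\Big\},\qquad
\cE_M(f)=\tfrac12\E\big\{\min(w_1,w_2)(f_1-f_2)^2\big\}.
\]
The first form does not depend on $N$, and it is the Dirichlet form of $P_Y$ at $N=2$. These expressions give the familiar comparison $\frac12\cE_M\le\cE_B\le\cE_M$ between the Barker and Metropolis rules. Lemma~\ref{l:forms} then gives the claims about the gap.

If $M$ is geometrically ergodic, then it is irreducible and $\Gap(M)>0$ by (F2). For almost every $y$ we have $M(y,\cdot)\ll P_Y(y,\cdot)$, so $P_Y$ is irreducible. It is also positive, hence aperiodic, and it has a positive gap. Now apply (F1) and (F2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:exp}]
Here $w(x)=\alpha e^{(1-\alpha)x}$, $r(x)=e^{-x}$ and $F(u)=u^\alpha$ on $[0,1]$. Thus $\Delta=(N^\alpha-1)F$ on $(0,1/N]$. Put
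\[
\kappa:=\frac{N^\alpha}{(N^\alpha-1)^2}=\frac1{4\sinh^2(\frac12\alpha\log N)} .
\]
Inequality~\eqref{eq:Hdelta} with $\delta=N^\alpha-1$ gives $H_N\le1+\kappa$. In \eqref{eq:H} take $u_i=N^{i-1}u_1$, let $u_1\downarrow0$, and then let $n\to\infty$. This gives $H_N\ge\kappa$. Since also $H_N\ge1$, the quantity $H_N$ is comparable to $\max\{1,(\alpha\log N)^{-2}\}$ with universal constants. The result follows from Theorem~\ref{t:opt}(i).
\end{proof}

\end{document}
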